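\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,fullpage,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\DeclarePairedDelimiter{\prn}{(}{)}
\DeclarePairedDelimiter{\set}{\{}{\}}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

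\title{Online Inverse Linear Optimization with Few Updates:\\ An Optimal Cutting-Plane Method with Deterministic Quadratic-Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online inverse linear optimization, a learner watches an agent solve linear optimization problems in $\R^n$ and predicts the agent's hidden objective.
The optimal cumulative loss is now known to be $\Theta(\sqrt n)$.
This paper asks how often the learner must be corrected and how cheaply a correction can be made.
First, we give a deterministic cutting-plane method with optimal oracle complexity whose every step takes $O(n^2)$ arithmetic operations.
It thus has the iteration count of the center-of-gravity method and the step cost of the ellipsoid method.
To our knowledge, this combination previously required randomization, amortization, and fast matrix multiplication.
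When the agent's problems have gap $\Delta$, we obtain a quadratic-time learner that makes $O(\min\set{\Delta^{-2},\, n\ln(2+1/(\Delta\sqrt n))})$ mistakes, which is optimal.
Second, without any gap, we attain the optimal $O(\sqrt n)$ loss over $T$ rounds while changing the prediction only $O(n\ln T)$ times, which is optimal for $T\ge n^2$.
A randomized version runs in $O(nT+n^3\ln^2T)$ total time, and so is as cheap as online gradient descent over long horizons.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Many decisions amount to maximizing a linear objective over a set of options, yet an observer typically sees only the options and the choice.
Inverse linear optimization looks for the objective behind such choices \citep{ahuja}.
In the online version due to \citet{barmann}, an \emph{agent} with a hidden objective vector $c^*\in\R^n$ solves
\begin{equation}\label{eq:forward}
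  \mathrm{maximize}\;\;\inpr{c^*,x}\qquad\mathrm{subject~to}\;\;x\in X_t
\end{equation}
in rounds $t=1,\dots,T$.
Before each round, a learner commits to a prediction $\hat c_t$, which recommends an action $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$.
The learner then sees the agent's solution $x_t$.
Following \citet{source}, we charge the learner the \emph{total loss}
\begin{equation}\label{eq:total}
  \ell_t\coloneqq
  \underbrace{\inpr{\hat c_t,\hat x_t-x_t}}_{\text{suboptimality loss}}
  +\underbrace{\inpr{c^*,x_t-\hat x_t}}_{\text{estimate loss}}
  =\inpr{g_t,\hat c_t-c^*},
  \qquad g_t\coloneqq\hat x_t-x_t .
\end{equation}
\citet{source} identified $R_T\coloneqq\sum_{t=1}^T\ell_t$ as the linearized regret of a Fenchel--Young loss.
They proved $R_T=O(1/\Delta^2)$ when optimal and suboptimal actions are separated by a gap $\Delta$.
Later work removed the gap assumption: under Euclidean normalization, the minimax value of $R_T$ is $\Theta(\sqrt n)$ for $T\ge n$ \citep{ons,mmw,gupta,zhou}.

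A bounded cumulative loss says little about when learning ends.
Two counts address this directly, namely the numbers of \emph{mistakes} and \emph{switches}:
\[
  M_T\coloneqq\abs{\set{t\le T:\hat x_t\ne x_t}},
  \qquad
  S_T\coloneqq\abs{\set{t<T:\hat c_{t+1}\ne\hat c_t}}.
\]
Under the gap condition, the regret bound of \citet{gupta} yields $M_T=O(\sqrt n/\Delta)$, which is exponential in the number of bits of $\Delta$.
Classical cutting-plane methods make the dependence on $1/\Delta$ logarithmic \citep{maass}, but they face a long-standing trade-off, shown in \cref{tab:methods}.
The ellipsoid method has $O(n^2)$-time steps and needs a factor of $n$ too many of them.
The method of \citet{vaidya} needs few steps, but each costs as much as a matrix inversion.
\citet{lsw} and \citet{jlsw} brought the average cost of a step down to $O(n^2)$, the former up to logarithmic factors, by maintaining leverage scores with elaborate randomized procedures.

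\begin{table}[t]
\centering
\caption{Methods for finding a point in a convex set $C\subseteq[-R,R]^n$ that contains a ball of radius $r\le R/2$, given a separation oracle. Here $\kappa=nR/r$, and $\omega$ is the exponent of fast matrix multiplication (FMM).}
\label{tab:methods}
\small
\begin{tabular}{lllll}
\toprule
Method & Oracle calls & Operations per call & Deterministic & Uses FMM\\
\midrule
Ellipsoid method & $O(n^2\ln\kappa)$ & $O(n^2)$ & yes & no\\
\citet{vaidya} & $O(n\ln\kappa)$ & $n^{\omega+o(1)}$ & yes & yes\\
\citet{lsw} & $O(n\ln\kappa)$ & $n^2(\ln\kappa)^{O(1)}$, amortized & no & yes\\
\citet{jlsw} & $O(n\ln\kappa)$ & $O(n^2)$, amortized & no & yes\\
This paper & $O(n\ln(R/r))$ & $O(n^2)$, worst case & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We remove this trade-off with an elementary algorithm, and we attain the optimal numbers of mistakes and switches.

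\textbf{An optimal cutting-plane method with quadratic-time steps.}
Our main result, \cref{thm:main}, is a deterministic method whose error after $k=\Omega(n)$ steps on the unit ball is $O(n^{-1/2}2^{-\Omega(k/n)})$.
Each step moves along one line segment and makes at most two rank-one changes to a metric, at a cost of $O(n^2)$ operations.
The method comes with explicit weights that certify its error, so it applies to convex feasibility, convex minimization, and monotone variational inequalities (\cref{cor:offline}).
For the problem in \cref{tab:methods}, it lowers the best deterministic operation count we know of from $n^{\omega+1+o(1)}\ln\kappa$ to $O(n^3\ln(R/r))$.

\textbf{Optimal gap-dependent mistake bound in quadratic time.}
Under the gap condition of \citet{source}, we obtain a learner with $O(n^2)$ time per round and
\begin{equation}\label{eq:rate}
  M_T=O\prn[\big]{m(n,\Delta)},
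  \qquad\text{where}\qquad
  m(n,\Delta)\coloneqq\min\set*{\frac1{\Delta^2},\;n\ln\prn*{2+\frac1{\Delta\sqrt n}}}.
\end{equation}
It needs neither $\Delta$ nor $T$ (\cref{thm:mistakes}).
No learner does better, whatever its running time.

\textbf{Optimal total loss with few switches.}
Without a gap, we achieve $R_T=O(\sqrt n)$ and $S_T=O(n\ln T)$ simultaneously (\cref{thm:switch}).
Both bounds are optimal for $T\ge n^2$.
Because updates are rare, a randomized version needs only $O(nT+n^3\ln^2T)$ operations in total, compared with $O(n^2T)$ for the learner of \citet{zhou}.

All running times count operations on real numbers.
We do not analyze bit complexity, and we have not optimized the constants, which are large.

\subsection{Related Work}
\textbf{Online inverse linear optimization.}
The $O(\sqrt T)$ bound of \citet{barmann} was improved to $O(n^4\ln T)$ by \citet{besbes} and to $O(n\ln T)$ by \citet{gollapudi}, both for the estimate loss.
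\citet{ons} obtained $O(n\ln T)$ efficiently and gave a lower bound.
The first horizon-free $O(n)$ bound is due to Dewasurendra (see \citealp{cai}), and \citet{cai} attained it efficiently.
\citet{mmw} reached $O(\sqrt n)$, \citet{gupta} did so in polynomial time, and \citet{zhou} did so with $O(n^2)$ operations per round.
\citet{oki} and \citet{kitaoka} give finite bounds for M-convex and integer action sets, respectively.

\textbf{Revocable variable metrics.}
The closest work to ours is \citet{gupta}, extended to online convex optimization by \citet{smallloss}.
We take three ideas from it.
Each rank-one term of the metric is tied to a slab.
The iterate moves until it meets the boundary of a slab, where removing curvature earns a refund in the analysis.
Finally, terms that are never touched can be counted separately, which we use in \cref{sec:switch}.
Those papers bound an unweighted sum of losses, which corresponds to an error of $O(\sqrt n/k)$ after $k$ steps.
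\Cref{subsec:difference} explains what we add to make the error decay geometrically.

\textbf{Cutting-plane methods.}
See \citet{ny} for the center-of-gravity and ellipsoid methods and for oracle lower bounds.
Measuring progress by a log-determinant and discarding constraints of small leverage are ideas of \citet{vaidya}.
The weights in \cref{thm:main} form an \emph{accuracy certificate} in the sense of \citet{nor}.
\citet{rodomanov} produce such certificates with $O(n^2)$-time steps, at the ellipsoid rate $2^{-\Omega(k/n^2)}$.

\textbf{Rarely switching learners.}
Bounding the number of updates by the growth of a determinant is familiar from linear bandits \citep{abbasi}.
There the matrix only grows.
Ours can also shrink, and a separate argument is needed to limit how often it does.

\section{Preliminaries}
\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and $\B$ for the unit ball of $\R^n$.
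For a positive definite matrix $H$, let $\norm{v}_H\coloneqq\sqrt{v^\top Hv}$.
Asymptotic notation hides absolute constants only.
An \emph{operation} is an arithmetic operation, a comparison, a square root, or, for our one randomized algorithm, the draw of a standard Gaussian.

\subsection{Problem Setting}
The learner is given a closed convex set $\Theta\subseteq\B$ that contains $c^*$, and must choose $\hat c_t\in\Theta$.
Each $X_t$ is non-empty and compact, has diameter at most $K$, and need not be convex.
It may depend on the past and on $\hat c_t$, but not directly on the learner's private randomness.
The recommendation $\hat x_t$ is the output of a fixed deterministic solver on input $(\hat c_t,X_t)$.
Except in \cref{subsec:offline}, the agent's choice $x_t$ is optimal for \eqref{eq:forward}, so both terms in \eqref{eq:total} are non-negative.
Our learners call the solver once per round and compute one Euclidean projection onto $\Theta$ per update.
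Operation counts exclude these two costs.

\begin{definition}[{\citealp{source}}]\label{def:gap}
  The \emph{$\Delta$-gap condition} holds if $\inpr{c^*,x_t-x}\ge\Delta\norm{x_t-x}$ for all $t$ and all $x\in X_t$.
\end{definition}

\subsection{Cutting-Plane Game}\label{subsec:game}
A cutting-plane method maintains a point $p\in\R^n$.
In each step it receives a unit vector $v$, chosen with knowledge of $p$, and then updates $p$.
Its loss against a target $z$ is $\inpr{v,z-p}$.
The reduction from inverse optimization to this game is due to \citet{gollapudi}.
To keep predictions in $\Theta$, we combine it with the following known correction, proved in \cref{app:projection} for completeness.

\begin{lemma}[{cf.\ \citealp[Theorem~2]{cutkosky}}]\label{lem:projection}
  Let $\hat c$ be the projection of $p$ onto $\Theta$.
  Let $e=(p-\hat c)/\norm{p-\hat c}$, or $e=0$ if $p=\hat c$.
  For $g\in\R^n$, set $w=-g+\min\set{0,\inpr{g,e}}\,e$.
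  Then $\norm w\le\norm g$, and $\inpr{g,\hat c-c}\le\inpr{w,c-p}$ for all $c\in\Theta$.
\end{lemma}

Any cutting-plane method now gives a learner.
It predicts the projection $\hat c_t$ of the current point $p$ and forms $w$ from $g_t$.
If $w=0$, then $\ell_t=0$ and the round is ignored.
Otherwise it passes $v=w/\norm w$ to the method, and
\begin{equation}\label{eq:reduction}
  0\le\ell_t/\norm{g_t}\le\inpr{v,c^*-p}.
\end{equation}

\section{Multiplier Perspective}\label{sec:multiplier}
Both of our algorithms are built from three procedures.
This section shows that these procedures maintain non-negative multipliers, one for each cut, under which the weighted loss against every target is small.

\subsection{Slabs and Three Procedures}
Fix $\mu>0$ and $\tau\coloneqq1/32$.
We start from $p=0$.
The $i$th \emph{cut} consists of the unit vector $v_i$ and the value $q_i$ of $p$ when $v_i$ is received.
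It has a \emph{multiplier} $y_i$, initially zero.
The cuts in a set $A$, initially empty, also have a scale $\theta_i>0$ and a threshold $h_i>0$.
Define
\[
  a_i\coloneqq\theta_iv_i,
  \qquad
  u_i(z)\coloneqq\inpr{a_i,z-q_i},
  \qquad
  H\coloneqq\mu I+\sum_{i\in A}a_ia_i^\top .
\]
The \emph{slab} of $i\in A$ is $\set{z:\abs{u_i(z)}\le h_i}$.
All these symbols refer to current values.
With $k$ denoting the newest cut, the procedures are as follows.

\begin{description}
  \item[\normalfont\textsc{Push}$(F)$, for $F>0$.]
  Let $d=H^{-1}v_k$, and let $f$ be the largest number in $[0,F]$ such that $p+fd$ lies in every slab.
  Set
  \[
    p\gets p+fd,\qquad y_k\gets y_k+f,\qquad y_i\gets y_i-f\theta_i\inpr{a_i,d}\quad(i\in A).
  \]
  If $f<F$, the push is \emph{blocked}.
  In that case, choose one $i\in A$ with $\abs{u_i(p)}=h_i$ and \emph{widen} its slab by setting $\theta_i\gets\theta_i/2$.
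  \item[\normalfont\textsc{Attach}, for $y_k>0$.]
  Set $\theta_k=\sqrt\tau/\norm{v_k}_{H^{-1}}$ and $h_k=y_k/(2\theta_k)$, and then add $k$ to $A$.
  \item[\normalfont\textsc{Drop}$(i)$.]
  Remove $i$ from $A$. Its multiplier keeps its current value from then on.
\end{description}

Each cut is processed by one or more pushes, possibly followed by \textsc{Attach}, possibly followed by \textsc{Drop}.

\subsection{The Multipliers Certify a Small Weighted Loss}
For cut $i$, let $Y_i$ be the sum of the amounts $f$ over its own pushes, and let $D_i$ be the number of times its slab has been widened.
Let $s_i$ be the value of $\norm{v_i}_{H^{-1}}$ used by \textsc{Attach}, or the value at the start of its latest push if it has not been attached.
Put $\lambda_i\coloneqq Y_is_i$.
The next lemma makes no assumption on the unit vectors $v_i$.

\begin{lemma}\label{lem:ledger}
  After every procedure, $p$ lies in all slabs, $y_i\ge Y_i/4\ge0$ for every cut $i$, and every $z\in\R^n$ satisfies
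  \begin{equation}\label{eq:ledger}
    \sum_iy_i\inpr{v_i,z-q_i}+\frac\mu2\norm{z-p}^2+\frac12\sum_{i\in A}u_i(p)^2
    \le\frac\mu2\norm z^2+\sum_i\lambda_i^2\prn*{\frac{33}{64}-3D_i}.
  \end{equation}
\end{lemma}
\begin{proof}
  \emph{Slabs.}
  Pushing, widening, and dropping keep $p$ in all slabs, so only \textsc{Attach} needs checking.
  The matrix $H$ can only decrease during the pushes of cut $k$.
  Hence a push of amount $f$ increases $\inpr{v_k,p-q_k}$ by $f\norm{v_k}_{H^{-1}}^2\in[0,fs_k^2]$.
  When $k$ is attached, we have $y_k=Y_k$ and $\theta_k=\sqrt\tau/s_k$, and therefore
  \begin{equation}\label{eq:attach}
    0\le u_k(p)\le\theta_kY_ks_k^2=\sqrt\tau\,\lambda_k\le\frac{\lambda_k}{2\sqrt\tau}=h_k .
  \end{equation}

  \emph{Multipliers.}
  A cut that has never been attached has $y_i=Y_i$.
  For $i\in A$, the quantity $y_i+\theta_iu_i(p)$ is unchanged by the move in a push.
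  It is at least $Y_i$ at attachment, by \eqref{eq:attach}.
  Just before the $j$th widening of $i$, we have $\abs{\theta_iu_i(p)}=\theta_ih_i=2^{-j}Y_i$.
  The widening divides $\theta_iu_i(p)$ by four, so it changes the quantity by at most $\frac342^{-j}Y_i$.
  Since $\abs{\theta_iu_i(p)}\le2^{-D_i-1}Y_i$ at all times,
  \[
    y_i\ge Y_i-\tfrac34\prn*{1-2^{-D_i}}Y_i-2^{-D_i-1}Y_i\ge Y_i/4 .
  \]
  Dropping $i$ preserves this bound.

  \emph{The inequality.}
  Consider a move from $p$ to $p'$, and let $\delta_i$ be the change in $y_i$.
  From $H(p'-p)=fv_k$, we get
  \[
    \mu(p'-p)=fv_k-\sum_{i\in A}\inpr{a_i,p'-p}a_i=\sum_i\delta_iv_i .
  \]
  Thus $\mu p=\sum_iy_iv_i$ always holds.
  It follows that the left-hand side of \eqref{eq:ledger} equals $\frac\mu2\norm z^2+V$, where
  \[
    V\coloneqq\frac\mu2\norm p^2-\sum_iy_i\inpr{v_i,q_i}+\frac12\sum_{i\in A}u_i(p)^2 .
  \]
  Initially $V=0$.
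  With $\bar p=(p+p')/2$, the move changes the first two terms of $V$ by
  \[
    \sum_i\delta_i\inpr{v_i,\bar p-q_i}
    =f\inpr{v_k,\bar p-q_k}-\frac12\sum_{i\in A}\prn*{u_i(p')^2-u_i(p)^2}.
  \]
  So it changes $V$ by exactly $f\inpr{v_k,\bar p-q_k}$.
  If the pushes of cut $k$ have amounts $f_1,f_2,\dots$, their moves together raise $V$ by at most
  \[
    s_k^2\sum_jf_j\prn[\Big]{\sum_{l<j}f_l+\frac{f_j}2}=\frac{\lambda_k^2}2 .
  \]
  By \eqref{eq:attach}, attaching $k$ adds at most $\tau\lambda_k^2/2=\lambda_k^2/64$.
  Widening $i$ lowers $\abs{u_i(p)}$ from $h_i$ to $h_i/2$, and so lowers $V$ by $\frac38h_i^2=3\lambda_i^2$.
  Dropping does not raise $V$.
  Adding these changes gives \eqref{eq:ledger}.
\end{proof}

\subsection{Discussion on the Difference from Revocation}\label{subsec:difference}
In this language, \citet{gupta} push every cut by the same amount and delete a slab as soon as it blocks.
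We make three changes.

First, we push by an amount proportional to $1/\norm{v_k}_{H^{-1}}$.
The multipliers then grow with the metric, while the right-hand side of \eqref{eq:ledger} grows only linearly.

Second, we widen a blocking slab instead of deleting it.
Quadratic time allows us to scan only $O(n)$ slabs, and $O(n)$ deletions would then erase the whole metric.
A widening loses at most a factor of four in the determinant.

Third, we split the slabs into groups.
Inequality \eqref{eq:ledger} permits about $\tau$ widenings per step, up to a constant.
Each may lower $\ln\det H$ by a constant, whereas an attachment raises it by only about $\tau$.
These effects have the same order, so making $\tau$ smaller does not help.
With $3/\tau$ groups, however, a new slab multiplies the determinant of \emph{some} group by at least four, and a widening still harms only one group.

\section{Cutting Planes with Quadratic-Time Steps}\label{sec:main}
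\Cref{alg:main} partitions $A$ into $96$ groups $A_1,\dots,A_{96}$.
It uses $\mu=6n$ and
\[
  H_j\coloneqq\frac n{16}I+\sum_{i\in A_j}a_ia_i^\top,
  \qquad\text{so that}\qquad
  H=\sum_{j=1}^{96}H_j .
\]

\begin{algorithm}[t]
  \caption{Cutting planes with grouped slabs}\label{alg:main}
  \begin{algorithmic}[1]
    \State Set $\mu=6n$, $p=0$, and $A_1=\dots=A_{96}=\emptyset$.
    \For{$k=1,2,\dots$}
      \State Output $q_k=p$ and receive a unit vector $v_k$.
      \State Call \textsc{Push}$(\sqrt\tau/\norm{v_k}_{H^{-1}})$.
      \If{the push was not blocked}
        \State Choose $j$ that maximizes $v_k^\top H_j^{-1}v_k$.
        \State Call \textsc{Attach} and place $k$ in $A_j$.
        \If{$\abs{A_j}=2n$}
          \State Call \textsc{Drop}$(i)$ for an $i\in A_j$ that minimizes $a_i^\top H_j^{-1}a_i$.
        \EndIf
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
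  Each step of \cref{alg:main} takes $O(n^2)$ operations, and computing the points $q_k$ requires storing $O(n^2)$ numbers.
  For any adaptively chosen unit vectors $v_1,v_2,\dots$ and any $k\ge768n$, the multipliers after step $k$ are non-negative, are not all zero, and satisfy
  \begin{equation}\label{eq:certificate}
    \max_{z\in\B}\;\frac{\sum_{i=1}^ky_i\inpr{v_i,z-q_i}}{\sum_{i=1}^ky_i}
    \le\varepsilon_k\coloneqq\frac4{\sqrt n}\,2^{-k/(1536n)} .
  \end{equation}
\end{theorem}

In particular, for any $\Delta>0$,
\begin{equation}\label{eq:count}
  \text{if some $z\in\B$ has $\inpr{v_i,z-q_i}\ge\Delta$ for all $i\le k$, then}\quad
  k\le1536\,n\log_2\prn*{2+\frac4{\Delta\sqrt n}} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that the multipliers grow geometrically unless many steps are blocked.

\begin{lemma}\label{lem:growth}
  If at most $k/4$ of the first $k$ steps are blocked, then $\sum_{i=1}^ky_i\ge6n^{3/2}\prn*{2^{k/(768n)}-1}$ after step $k$.
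\end{lemma}
\begin{proof}
  Let $\Phi\coloneqq\prod_j\det(16H_j/n)$, which starts at $1$.
  Adding $\beta aa^\top$ to $H_j$ multiplies $\Phi$ by $1+\beta a^\top H_j^{-1}a$.
  For $i\in A_j$, define the leverage score $\sigma_i\coloneqq a_i^\top H_j^{-1}a_i$.
  Then $\sigma_i\le1$ and $\sum_{i\in A_j}\sigma_i\le\tr(H_j^{-1}H_j)=n$.

  A blocked step widens one slab $i$, and so multiplies $\Phi$ by $1-\frac34\sigma_i\ge\frac14$.

  Consider an unblocked step.
  Let $a$ be the vector it attaches, and let $H$ and $H_j$ be the matrices before attachment.
  The vector $b=H^{-1}a$ satisfies $\sum_j\norm b_{H_j}^2=\norm b_H^2=\inpr{a,b}=\tau$.
  Hence some $j$ has $\norm b_{H_j}^2\le\tau/96$, and the Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:pigeonhole}
    a^\top H_j^{-1}a\ge\frac{\inpr{a,b}^2}{\norm b_{H_j}^2}\ge96\tau=3 .
  \end{equation}
  The algorithm chooses the group that maximizes the left-hand side, so the attachment multiplies $\Phi$ by at least $4$.
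  A dropped slab has the smallest of $2n$ leverage scores, so dropping it multiplies $\Phi$ by $1-\sigma_i\ge\frac12$.
  An unblocked step therefore at least doubles $\Phi$.
  With $D\le k/4$ blocked steps, we obtain $\Phi\ge2^{k-D}4^{-D}\ge2^{k/4}$.

  Next, write $16H_j/n=B_jB_j^\top$, where the columns of $B_j$ are the standard basis vectors and the vectors $4a_i/\sqrt n$ for $i\in A_j$.
  By the triangle inequality for the nuclear norm, the $n$ singular values of $B_j$ sum to at most $n+\frac4{\sqrt n}\sum_{i\in A_j}\theta_i$.
  Applying the AM--GM inequality to all $96n$ singular values yields
  \[
    2^{k/4}\le\Phi\le\prn*{1+\frac{\sum_{i\in A}\theta_i}{24n^{3/2}}}^{192n}.
  \]
  Thus $\sum_{i\in A}\theta_i\ge24n^{3/2}(2^{k/(768n)}-1)$.
  Each $i\in A$ had $\theta_i=Y_i$ when it was attached, and $\theta_i$ never increases.
  By \cref{lem:ledger}, $y_i\ge\theta_i/4$ for $i\in A$ and all other multipliers are non-negative.
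  The claim follows.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
  The multipliers are non-negative by \cref{lem:ledger}.
  Every cut has $\lambda_i^2\le\tau$, with equality if it was attached.
  Let $D$ be the number of blocked steps, so that $D=\sum_iD_i$.
  Since $\mu/2=3n\le k/256$, inequality \eqref{eq:ledger} gives, for every $z\in\B$,
  \begin{equation}\label{eq:numerator}
    \sum_{i=1}^ky_i\inpr{v_i,z-q_i}
    \le\frac k{256}+\frac{33k}{2048}-\frac{3D}{32}
    =\frac{41k-192D}{2048}.
  \end{equation}
  If $D>k/4$, the right-hand side is negative.
  Then the multipliers are not all zero, and \eqref{eq:certificate} holds.
  Otherwise, put $x=k/(768n)$.
  The right-hand side of \eqref{eq:numerator} is at most $k/48=16nx$.
  By \cref{lem:growth}, the ratio in \eqref{eq:certificate} is at most
  \[
    \frac8{3\sqrt n}\cdot\frac x{2^x-1}
    \le\frac8{3\ln2}\cdot\frac{2^{-x/2}}{\sqrt n}
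    \le\varepsilon_k ,
  \]
  where we used $2^{x/2}-2^{-x/2}\ge x\ln2$.

  It remains to count operations.
  We store $p$, $H^{-1}$, the matrices $H_j^{-1}$, and the at most $192n$ slabs with their leverage scores.
  Computing $d$, $f$, the new multipliers, and the group $j$ takes $O(n^2)$ operations.
  A step makes at most two rank-one changes to $H$ and to one $H_j$, and the Sherman--Morrison formula updates the inverses in $O(n^2)$ operations.
  When $H_j^{-1}$ changes by $\beta bb^\top$, the score of an unchanged slab $i\in A_j$ changes by $\beta\inpr{a_i,b}^2$, which takes $O(n)$ operations to compute.
  The score of the widened or new slab is computed directly in $O(n^2)$ operations.
  Cuts outside $A$ have no effect on later steps and need to be stored only if the certificate is wanted.
\end{proof}

Inequality \eqref{eq:numerator} is used twice: it bounds the weighted loss, and it shows that frequent blocking already gives a certificate.
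The proof never requires $p$ to be the center of a polytope.
The algorithm therefore reweights at most one old constraint per step, which is why exact leverage scores are cheap to maintain.

\subsection{Gap-Dependent Bound on Mistakes}
We now apply \cref{thm:main} to online inverse linear optimization.

\begin{theorem}\label{thm:mistakes}
  There is a deterministic learner that uses $O(n^2)$ operations in every round, stores $O(n^2)$ numbers, and knows neither $\Delta$ nor $T$, such that $M_T=O(m(n,\Delta))$ whenever the $\Delta$-gap condition holds.
\end{theorem}
\begin{proof}
  In a round with a mistake, \cref{def:gap} gives $\ell_t/\norm{g_t}\ge\Delta$.
  The learner updates only in these rounds.
  For its first $n$ mistakes, it runs projected online gradient descent on the vectors $g_t/\norm{g_t}$, with step size $1/\sqrt j$ at the $j$th mistake.
  The linearized regret of this method after $M$ updates is at most $3\sqrt M$ \citep{zinkevich}.
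  Hence $\Delta M\le3\sqrt M$, and this phase contains at most $\min\set{n,9/\Delta^2}=O(m(n,\Delta))$ mistakes.

  After the $n$th mistake, the learner runs \cref{alg:main} from scratch through the reduction in \cref{subsec:game}.
  By \eqref{eq:reduction}, every further mistake produces a cut with $\inpr{v_i,c^*-q_i}\ge\Delta$.
  By \eqref{eq:count}, there are $O(n\ln(2+1/(\Delta\sqrt n)))$ of them.
  This phase is reached only if $\Delta\sqrt n\le3$, in which case the last bound is also $O(1/\Delta^2)$.
\end{proof}

For example, suppose that the actions are integral, optimal actions are unique, and $c^*=c/W$ for an integer vector $c$ with $\norm c\le W$.
Then the gap condition holds with $\Delta=1/(KW)$.
The learner errs $O(n\ln(2+KW/\sqrt n))$ times, which is linear in the bit length of $W$.

\subsection{Offline Guarantees}\label{subsec:offline}
Since \cref{thm:main} allows arbitrary unit vectors, it also covers the usual applications of cutting planes.
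The deductions are standard \citep{nor} and are given in \cref{app:offline}.

\begin{corollary}\label{cor:offline}
  Each of the following tasks has a deterministic algorithm.
  \begin{enumerate}
    \item[\upshape(a)] Let $C\subseteq R\B$ be a convex set that contains a ball of radius $r$.
    Find a point of $C$ using $O(n\ln(2+R/(r\sqrt n)))$ calls to a separation oracle and $O(n^2)$ operations per call.
    \item[\upshape(b)] Let $C\subseteq R\B$ be non-empty, closed, and convex, and let $g\colon C\to L\B$ be monotone.
    Find $\bar c\in C$ with $\inpr{g(c),\bar c-c}\le\varepsilon$ for all $c\in C$, using $N=O(n\ln(2+LR/(\varepsilon\sqrt n)))$ evaluations of $g$, $N$ projections onto $C$, and $O(n^2N)$ operations.
    If $g$ returns subgradients of a convex function $\phi$, the output also satisfies $\phi(\bar c)-\inf_C\phi\le\varepsilon$.
    \item[\upshape(c)] Let $\phi$ be a submodular function on $n$ elements with $\phi(\emptyset)=0$ and values in $\set{-W,\dots,W}$.
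    Minimize $\phi$ using $O(n^2\ln(2+W))$ evaluations and $O(n^3\ln(2+W))$ operations.
  \end{enumerate}
\end{corollary}

The cube $[-R,R]^n$ lies in a ball of radius $R\sqrt n$, so part (a) gives the last row of \cref{tab:methods}.
Part (b) applies to the average suboptimality loss of a data set, whose subgradients are averages of the residuals $\hat x_t-x_t$ \citep{source}.
This loss can therefore be minimized over $\Theta$ to accuracy $\varepsilon$ in $O(n\ln(2+K/(\varepsilon\sqrt n)))$ passes over the data, whether or not the agent acts optimally.

\section{Optimal Total Loss with Few Switches}\label{sec:switch}
We now drop the gap condition.
The number of mistakes can then be unbounded, so the learner must decide which of them deserve an update.

\Cref{alg:main} does not control the unweighted loss, because a blocked cut may receive a tiny multiplier.
\Cref{alg:switch} instead keeps pushing until two requirements are met.
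The first, $Y_k\ge n^{-1/2}$, is the step size of \citet{gupta} up to a constant, and it controls the loss.
The second, $\lambda_k^2\ge\delta$, controls the number of updates.
A test filters the incoming vectors.
We call a run \emph{admissible} if the test accepts every $v$ with $\norm v_{H^{-1}}>T^{-2}$ and rejects every $v$ with $\norm v_{H^{-1}}<T^{-10}$.

\begin{algorithm}[t]
  \caption{Cutting planes with few switches}\label{alg:switch}
  \begin{algorithmic}[1]
    \State Set $\mu=1$, $\delta=1/(n\ln T)$, $p=0$, and $A=\emptyset$.
    \For{each unit vector $v$ received at the current point $p$}
      \If{the test accepts $v$}
        \State Create a new cut $k$ with $(v_k,q_k)=(v,p)$.
        \While{$y_k<F\coloneqq\max\set[\big]{n^{-1/2},\,\sqrt\delta/\norm{v_k}_{H^{-1}}}$}
          \State Call \textsc{Push}$(F-y_k)$. \Comment{$F$ is recomputed after each push.}
        \EndWhile
        \State Call \textsc{Attach}.
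      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:switch}
  Let $T\ge3$, and run \cref{alg:switch} through the reduction in \cref{subsec:game}.
  Every admissible run satisfies
  \[
    R_T=O(K\sqrt n)\qquad\text{and}\qquad S_T=O(n\ln T).
  \]
  There is a deterministic test under which every run is admissible and takes $O(n^2T+n^3\ln^2T)$ operations.
  There is a randomized test under which, with probability at least $1-T^{-2}$, the run is admissible and takes $O(nT+n^3\ln^2T)$ operations.
\end{theorem}

Since $R_T\le2KT$ and $S_T\le T$ always hold, the randomized learner also meets the bounds on $R_T$ and $S_T$ in expectation.

\subsection{Proof of Theorem~\ref{thm:switch}}
Write $r_i\coloneqq\inpr{v_i,c^*-q_i}$, which is non-negative by \eqref{eq:reduction}.
We have $s_i\le1$ because $H\succeq I$.
When the loop for cut $k$ ends, $Y_k\ge\max\set{n^{-1/2},\sqrt\delta/s_k}$.
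Also, $Y_k$ is at most the value of $F$ at the start of the last push.
That push widens at most one slab, which at most doubles $\norm{v_k}_{H^{-1}}$.
Hence $Y_k\le\max\set{n^{-1/2},2\sqrt\delta/s_k}$, and every attached cut satisfies
\begin{equation}\label{eq:lambda}
  Y_i\ge n^{-1/2}
  \qquad\text{and}\qquad
  \delta\le\lambda_i^2\le s_i^2/n+4\delta .
\end{equation}
The loop does end.
Within it, $F$ never increases, so $\lambda_k$ is bounded by the initial value of $F$.
An unblocked push ends the loop, and each blocked push contributes at most $-3\delta$ to the right-hand side of \eqref{eq:ledger}.
The left-hand side is non-negative at $z=c^*$, so only finitely many pushes are blocked.

\begin{lemma}\label{lem:budget}
  At the end of every round of an admissible run,
  \[
    \sum_iY_ir_i+\norm{c^*-p}^2+\sum_iu_i(p)^2+\sum_i\lambda_i^2(1+D_i)=O(1).
  \]
\end{lemma}
\begin{proof}
  All cuts belong to $A$ at the end of a round.
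  Let $U\coloneqq\set{i:D_i=0}$.
  We have $1-3D_i\le-(1+D_i)$ for $i\notin U$, and $1-3D_i=2-(1+D_i)$ for $i\in U$.
  Thus \cref{lem:ledger} with $z=c^*$ gives
  \[
    \frac14\sum_iY_ir_i+\frac12\norm{c^*-p}^2+\frac12\sum_iu_i(p)^2+\sum_i\lambda_i^2(1+D_i)
    \le\frac12+2\sum_{i\in U}\lambda_i^2 .
  \]
  It remains to bound the last sum.

  For $s\in(0,1]$, let $N(s)$ be the number of $i\in U$ with $s_i\ge s$.
  Add their terms $a_ia_i^\top$ to $I$ in order of attachment.
  These terms have not changed since they were attached.
  So the partial sum preceding $i$ is at most the matrix $H$ used to attach $i$, and each term multiplies the determinant by at least $1+\tau$.
  Each term also has trace at most $\tau/s^2$.
  With $x=\tau N(s)/n$, the AM--GM inequality gives
  \[
    (1+\tau)^{N(s)}\le\prn*{1+x/s^2}^n\le s^{-2n}(1+x)^n .
  \]
  Using $\ln(1+\tau)\ge\frac34\tau$ and $\ln(1+x)\le1+\frac x2$, we get $x\le4+8\ln(1/s)$.
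  That is, $N(s)=O(n\ln(\mathrm e/s))$.
  Consequently,
  \[
    \sum_{i\in U}s_i^2=\int_0^12sN(s)\,\mathrm ds=O(n).
  \]
  Admissibility gives $s_i\ge T^{-10}$, since $\norm{v_i}_{H^{-1}}$ does not decrease during the loop.
  Hence $\abs U=N(T^{-10})=O(n\ln T)$.
  Now \eqref{eq:lambda} yields $\sum_{i\in U}\lambda_i^2=O(1)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:switch}]
  \emph{Switches.}
  By \cref{lem:budget} and $\lambda_i^2\ge\delta$, the total number of cuts and widenings is $O(1/\delta)=O(n\ln T)$.
  The prediction changes only when a cut is created.

  \emph{Total loss.}
  By \eqref{eq:reduction}, \eqref{eq:lambda}, and \cref{lem:budget}, the accepted rounds contribute at most $K\sum_ir_i=O(K\sqrt n)$.
  For the rejected rounds, observe that
  \[
    0\le u_i(c^*)=\theta_ir_i\le r_i/s_i=Y_ir_i/\lambda_i\le Y_ir_i/\sqrt\delta .
  \]
  Therefore, between any two rounds, \cref{lem:budget} gives
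  \[
    \norm{c^*-p}_H^2
    =\norm{c^*-p}^2+\sum_i\prn*{u_i(c^*)-u_i(p)}^2
    \le O(1)+\frac2\delta\prn[\Big]{\sum_iY_ir_i}^2
    =O(1/\delta).
  \]
  A rejected vector $v$ thus has $\inpr{v,c^*-p}\le\norm v_{H^{-1}}\norm{c^*-p}_H=O(T^{-2}\sqrt{n\ln T})$.
  Together, the rejected rounds contribute $O(K\sqrt n)$.

  \emph{Time.}
  We maintain $H^{-1}$ by the Sherman--Morrison formula.
  There are $O(n\ln T)$ pushes and attachments, and each takes $O(n^2+n\abs A)=O(n^2\ln T)$ operations.
  Apart from these and the test, a round takes $O(n)$ operations.
  The deterministic test computes $\norm v_{H^{-1}}$ in $O(n^2)$ operations and accepts if it exceeds $T^{-2}$.

  The randomized test draws a fresh vector $\xi\sim\mathcal N(0,H^{-1})$ at the start and after each attachment.
  This takes $O(n^2+n\abs A)$ operations via $\xi=H^{-1}(\zeta_0+\sum_{i\in A}\zeta_ia_i)$, where $\zeta_0\in\R^n$ and $\zeta_i\in\R$ are independent standard Gaussians.
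  The test accepts $v$ if $\abs{\inpr{\xi,v}}\ge T^{-6}$, which takes $O(n)$ operations to check.

  For a fixed $v$ with $s=\norm v_{H^{-1}}$, we have $\inpr{\xi,v}\sim\mathcal N(0,s^2)$.
  If $s>T^{-2}$, rejection has probability at most $T^{-6}/s\le T^{-4}$.
  If $s<T^{-10}$, acceptance has probability at most $sT^6\le T^{-4}$ by Markov's inequality.
  To handle adaptivity, condition on the environment's randomness and on the history before a draw of $\xi$.
  Consider the at most $T$ vectors that would arrive if the test rejected all of them.
  They do not depend on $\xi$, and they agree with the actual vectors up to and including the next acceptance.
  So this draw causes a violation of admissibility with probability at most $T^{-3}$.
  At most $T$ draws are used, and a union bound completes the proof.
\end{proof}

\begin{remark}[Unknown horizon]
  Suppose that in round $t$ we accept $v$ if $\norm v_{H^{-1}}>(t+1)^{-2}$ and replace $\delta$ with $\delta_t=1/(nL_t\ln^2L_t)$, where $L_t=\ln(t+15)$.
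  Only $O(n\ln(t+1))$ members of $U$ come from the first $t$ rounds.
  By summation by parts, their values of $\delta_t$ add up to $O(n\sum_t\delta_t/t)=O(1)$, so \cref{lem:budget} still holds.
  The rejected rounds cost $O(K\sum_tt^{-2}\delta_t^{-1/2})=O(K\sqrt n)$.
  Hence $R_T=O(K\sqrt n)$ and $S_T=O(nL_T\ln^2L_T)$ hold for all $T$ at once.
\end{remark}

\subsection{Discussion on Optimality}
Neither the mistake bound nor the switching bound can be improved by spending more time or by randomizing.
This follows from a standard coordinate-wise binary search, given in \cref{app:lower}.

\begin{proposition}\label{prop:lower}
  Let $n\ge2$, $\Theta=\B$, and $K=1$.
  \begin{enumerate}
    \item[\upshape(a)] For every $\Delta\in(0,1]$ and all sufficiently large $T$, there is a distribution over instances satisfying the $\Delta$-gap condition on which every learner has $\E[M_T]=\Omega(m(n,\Delta))$.
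    \item[\upshape(b)] There is an absolute constant $T_0$ with the following property.
    For $T\ge\max\set{n^2,T_0}$, there is a distribution over instances on which every learner with $\E[R_T]\le T^{1/3}$ has $\E[S_T]=\Omega(n\ln T)$.
  \end{enumerate}
\end{proposition}

In part (b) we have $\sqrt n\le T^{1/4}$.
Thus the optimal total loss needs no more switches, up to a constant factor, than a loss as large as $T^{1/3}$.

\section{Conclusion}
We have given a deterministic cutting-plane method with optimal oracle complexity and $O(n^2)$ operations in every step.
For online inverse linear optimization, it attains the optimal gap-dependent number of mistakes.
A variant attains the optimal total loss together with the optimal number of switches, and with randomization its amortized time is linear in $n$ over long horizons.

Several questions remain.
The most useful next steps are a finite-precision analysis and smaller constants.
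\Cref{thm:mistakes,thm:switch} use different algorithms, and we do not know whether one learner can meet all of their bounds with $O(n^2)$ operations in every round and no knowledge of $T$.
Our online guarantees also assume an optimal agent, since a false cut with a large multiplier can outweigh the other terms in \eqref{eq:ledger}.

\appendix

\section{Proof of Lemma~\ref{lem:projection}}\label{app:projection}
\begin{proof}
  The case $e=0$ is immediate.
  Otherwise, let $\beta=\max\set{0,-\inpr{g,e}}$, so that $w=-g-\beta e$ and $\norm w^2=\norm g^2-\beta^2$.
  Since $\hat c$ is the projection of $p$, we have $\inpr{e,\hat c-c}\ge0$ for all $c\in\Theta$.
  Therefore,
  \[
    \inpr{w,c-p}
    =\inpr{g,\hat c-c}+\norm{p-\hat c}\prn*{\inpr{g,e}+\beta}+\beta\inpr{e,\hat c-c}
    \ge\inpr{g,\hat c-c}.\qedhere
  \]
\end{proof}

\section{Proof of Corollary~\ref{cor:offline}}\label{app:offline}
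\begin{proof}
  In parts (a) and (b), we rescale so that $R=1$.

  (a) Run \cref{alg:main} until $q_k\in C$.
  For $q_i\notin C$, the oracle supplies a unit vector $v_i$ with $\inpr{v_i,c-q_i}\ge0$ for all $c\in C$.
  The center $z$ of the inscribed ball then has $\inpr{v_i,z-q_i}\ge r$, and \eqref{eq:count} applies.

  (b) Let $c_i$ be the projection of $q_i$ onto $C$, and form $w_i$ from $g(c_i)$ by \cref{lem:projection} with $\Theta=C$.
  If $w_i=0$, stop and let $\pi$ put weight one on $i$.
  Otherwise, pass $v_i=w_i/\norm{w_i}$ to \cref{alg:main}.
  Stop at the first $k\ge768n$ with $L\varepsilon_k\le\varepsilon$, and let $\pi$ be the probability vector with $\pi_i\propto y_i/\norm{w_i}$.
  In both cases, \cref{lem:projection}, \cref{thm:main}, and $\norm{w_i}\le L$ give
  \[
    \sum_i\pi_i\inpr{g(c_i),c_i-c}\le\sum_i\pi_i\inpr{w_i,c-q_i}\le\varepsilon
    \qquad\text{for all }c\in C.
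  \]
  Output $\bar c=\sum_i\pi_ic_i$.
  By monotonicity, the left-hand side is at least $\inpr{g(c),\bar c-c}$.
  In the subgradient case, it is at least $\phi(\bar c)-\phi(c)$ by convexity.

  (c) We use the following properties of the Lov\'asz extension of $\phi$ \citep{lovasz}.
  It is convex on $[0,1]^n$ and has the same minimum as $\phi$.
  Its value at a point is a convex combination of the values of $\phi$ on at most $n+1$ level sets of that point.
  Sorting and $n$ evaluations yield a subgradient $g$ with $\sum_{i\in S}g_i\le\phi(S)$ for all $S$, with equality for the ground set.
  Hence the positive entries of $g$ sum to at most $W$ and the negative entries to at least $-2W$, so $\norm g\le3W$.
  Apply part (b) to the cube, translated to be centered at the origin, with $R=\sqrt n/2$, $L=3W$, and $\varepsilon=1/2$.
  Since $\phi$ is integer-valued, the best level set of $\bar c$ is a minimizer.
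\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
  Fix integers $J,B\ge1$, and draw independent uniform signs $\chi_{ij}$ for $i\le n-1$ and $j\le J$.
  Define
  \[
    b_{ij}\coloneqq\frac1{\sqrt n}\sum_{l=1}^j\chi_{il}3^{-l}\quad(0\le j\le J),
    \qquad
    c^*\coloneqq\frac12\prn*{b_{1J},\dots,b_{n-1,J},1}.
  \]
  Since $\abs{b_{ij}}\le1/(2\sqrt n)$, we have $c^*\in\B$.
  There are $N=(n-1)J$ blocks of $B$ rounds, indexed by $(i,j)$ in lexicographic order.
  Every round of block $(i,j)$ offers the action set $\set{0,w/\norm w}$, where $w=e_i-b_{i,j-1}e_n$ and $e_1,\dots,e_n$ is the standard basis.
  Any remaining rounds offer a single action.

  The number $\inpr{c^*,w}=\frac1{2\sqrt n}\sum_{l=j}^J\chi_{il}3^{-l}$ has sign $\chi_{ij}$ and absolute value at least $3^{-j}/(4\sqrt n)$.
  As $\norm w\le5/4$, the gap condition holds with $\Delta_J\coloneqq3^{-J}/(5\sqrt n)$.
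  The action set of block $(i,j)$ and all earlier observations are independent of $\chi_{ij}$.
  So the first recommendation of each block is a mistake with probability $1/2$.

  (a) Take $B=1$, which gives $\E[M_T]\ge(n-1)J/2$.
  If $\Delta\le1/(15\sqrt n)$, choose $J=\lfloor\log_3(1/(5\Delta\sqrt n))\rfloor\ge1$, which yields $\Omega(n\ln(2+1/(\Delta\sqrt n)))$.
  If $1/(15\sqrt n)<\Delta\le1/22$, use the construction with $J=1$ in a subspace of dimension $\lfloor(15\Delta)^{-2}\rfloor\ge2$, which yields $\Omega(1/\Delta^2)$.
  If $\Delta>1/22$, a uniformly random $c^*\in\set{\pm e_1}$ and the action set $\set{0,e_1}$ give $\E[M_T]\ge1/2=\Omega(1/\Delta^2)$.

  (b) Take $J=\lfloor\frac13\log_3T\rfloor$ and $B=\lfloor T/N\rfloor$.
  For $T_0$ large enough, $J\ge1$ and $B\ge T/(2N)$.
  If a block starts with a mistake and contains no switch, then the solver repeats the mistake, and the block has total loss at least $B\Delta_J$.
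  Using $\sqrt n\le T^{1/4}$ and $3^J\le T^{1/3}$, we obtain
  \[
    \E[S_T]\ge\frac N2-\frac{\E[R_T]}{B\Delta_J}
    \ge\frac N2-\frac{10N\sqrt n\,3^J}{T^{2/3}}
    \ge N\prn*{\frac12-10\,T^{-1/12}} .
  \]
  For $T_0$ large enough, this is at least $N/4=\Omega(n\ln T)$.
\end{proof}

\end{document}
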